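\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\hL}{\hat{\mathcal L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\T}{\top}
\newcommand{\Id}{\mathrm I}
\newcommand{\ora}{\hat\beta^{\rm ora}}
\newcommand{\supp}{\mathrm{supp}}
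\newcommand{\one}{\mathbf 1}
\newcommand{\F}{{\rm F}}

\title{Round Complexity of Sparse Regression\\ at Near-Linear Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many sequential rounds of access to the data are needed to fit an $s$-sparse linear model in dimension $d$. The $n$ observations are divided among machines that exchange messages of bounded length and are otherwise unrestricted. The design and the noise are Gaussian, and the design covariance is unknown with condition number at most $\kappa$. Suppose that $d\ge n^3$, that the number of machines and the local sample size are at least a fixed power of $n$, and that $n/s$, $\log d$ and the number of bits sent per coordinate are polylogarithmic in $n$. For $6/5\le\kappa\le(\log n)^{2-\epsilon}$, we prove that order $\sqrt\kappa\log(1/\varepsilon)$ rounds are necessary and sufficient to reach a small relative error $\varepsilon$ above the Lasso rate. Accelerated gradient descent is therefore optimal among all protocols. For $\kappa=6/5$ and coefficients of order $\sqrt{\log(d)/n}$, the oracle rate takes order $\log\log d$ rounds, which iteratively reweighted $\ell_1$-penalization attains. Exact variable selection takes between order $\sqrt{\log s}$ and order $\log s$ rounds. In the statistical query model, the lower bounds extend to all $n^{1/2+\epsilon}\le s\le n$, and the one for selection becomes $\log s$.
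\end{abstract}

\section{Introduction}

Consider $n$ independent copies of a pair $(y,x)\in\RR\times\RR^d$ generated by the linear model
\begin{equation}\label{model}
y=x^\T\beta^*+e,
\end{equation}
where $\beta^*$ has at most $s$ nonzero entries, $d$ is much larger than $n$, and the covariance matrix $\Sigma$ of $x$ is unknown. The practical estimators with the best guarantees in this model are iterative. \citet{PSZ2021} analyzed iteratively reweighted $\ell_1$-penalized Huber regression under a beta-min condition. They showed that $O(\log\log d)$ reweightings improve the Lasso rate $\sqrt{s\log(d)/n}$ to the oracle rate $\sqrt{s/n}$, and that, under further conditions, $O(\log s)$ reweightings identify the support. Each reweighted program is solved by gradient steps, whose number depends on the conditioning of the design.

These are upper bounds for one algorithm. They leave open whether the tradeoff between iterations and accuracy belongs to the algorithm or to the statistical problem. A method that extracts something cleverer than a gradient from the data might conceivably finish in two or three steps.

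To pose the question one must limit what a step can do, since every estimator is a single function of the whole sample. We impose only a limit on bandwidth. The sample is split among $M$ machines. In each round, every machine publishes an arbitrary message that is allowed to be somewhat longer than a gradient, and computation is free. This covers gradient methods for any loss and penalty, methods that solve local optimization problems, and methods that have not been proposed yet.

Our main result, Theorem~\ref{thm:lower}, says that the error of any such protocol after $R$ rounds is at least a constant multiple of the initial error times
\[
\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{R},
\]
where $\kappa\ge 6/5$ bounds the condition number of $\Sigma$. This is the classical barrier for gradient methods on quadratic functions. Here it holds for all protocols, on i.i.d.\ Gaussian data, with no complexity assumption. The theorem requires $d\ge n^3$ and an upper bound on $R$, namely \eqref{main.cond}. That bound allows a growing number of rounds when $s$ is nearly linear in $n$ and both $M$ and $n/M$ are powers of $n$.

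In this regime we obtain matching upper bounds (Corollary~\ref{cor}). Relative accuracy $\varepsilon$ above the Lasso rate costs order $\sqrt\kappa\log(1/\varepsilon)$ rounds, for $\kappa$ up to almost $\log^2n$. For $\kappa=6/5$, passing from the Lasso rate to the oracle rate costs order $\log\log d$ rounds. The factor $\log\log d$ in the analysis of reweighting is thus a property of the problem.

For exact selection we fall short of a matching bound. Order $\sqrt{\log s}$ rounds are necessary and order $\log s$ are sufficient. The lower bound improves to $\log s$ in the statistical query model of Section~\ref{sec:sq}. We count rounds of access to the data throughout, and not convex programs solved on the pooled sample. The lower bounds carry over to any larger model, such as one with heavy-tailed noise, whereas our upper bounds are proved for Gaussian noise only.

\subsection{Related literature}

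\noindent{\sc Multi-stage regularization}: Reweighting as a local linear approximation of a concave penalty is due to \citet{ZL2008}. Geometric contraction and selection in logarithmically many stages were established by \citet{Z2013}, \citet{FLSZ2018} and \citet{PSZ2021}, and by \citet{N2020} for iterative thresholding. These works bound the number of stages from above.

\medskip\noindent{\sc Distributed estimation}: One-round averaging \citep{LLST2017,BFLLZ2018} and surrogate loss methods \citep{WKSZ2017,JLY2019,LSZ2022} need few rounds, but assume that one machine has enough data to estimate $\beta^*$. We treat the complementary case. The information-theoretic lower bounds of \citet{ZDJW2013}, \citet{BGMNW2016} and \citet{DS2018} concern the total number of bits, however many rounds are used. Such bounds cannot separate a protocol with two rounds from one with many.

\medskip\noindent{\sc Lower bounds on rounds}: The bound $\sqrt\kappa\log(1/\varepsilon)$ for first-order methods goes back to \citet{NY1983}; see also \citet{N2004}. The closest predecessor of our work is \citet{AS2015}. They proved such a bound for distributed optimization when the local objectives are chosen by an adversary and the iterates obey a span condition, and they removed the span condition for a single round. \citet{WBSS2021}, \citet{SER2018} and \citet{BHSW2020} restrict the algorithm to gradient or matrix--vector queries. \citet{DF2020} separate one round from many under privacy or communication constraints, and \citet{PW2013} count rounds when the measurements can be designed. The condition number barrier of \citet{LMW2026} concerns the support size achievable in polynomial time. We know of no earlier bound of order $\sqrt\kappa\log(1/\varepsilon)$ for unrestricted protocols on i.i.d.\ regression data.

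\medskip
Several ingredients of the proof are borrowed. The hard instance is a sparse random version of Nesterov's tridiagonal quadratic, and the induction over rounds resembles pointer chasing \citep{NW1993}. Tracking a geometrically growing amount of information is the strategy of \citet{SER2018}. The reduction to one coordinate and one machine follows \citet{BGMNW2016}, and we use the pinning argument of \citet{M2008} and \citet{RT2012}. The new part is a pair of inequalities that feed into each other. One bounds the information in a message by how much its sender knows about its own latent factors. The other bounds that knowledge by the information already published.

\subsection{Notation}

We write $\|\cdot\|_q$ for the $\ell_q$-norm, $\|\cdot\|_\F$ for the Frobenius norm, and $\triangle$ for the symmetric difference. The support of $\beta^*$ is $\cS$. Mutual information $I(\cdot\,;\cd)$, entropy $H$ and the divergence $\KL$ are in nats. The letters $c,C$ denote positive absolute constants that may change from line to line. With $(Y,X)$ the pooled sample, $\hL(\beta)=\|Y-X\beta\|_2^2/(2n)$ and $\hat\Sigma=X^\T X/n$. The oracle estimator $\ora$ minimizes $\hL$ over vectors supported on $\cS$. Throughout, $n\ge2$ and
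\[
\delta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \omega=\log(1/\delta).
\]
For $\kappa\ge6/5$ we have $\delta\ge1/22$ and $2\le\omega\sqrt\kappa\le4$.

\section{Multi-Round Estimation}\label{sec:lower}

Section~\ref{sec:prot} states the lower bound, Section~\ref{sec:chain} constructs the hard distributions, and Section~\ref{sec:info} gives the three inequalities from which the bound follows. All proofs are in the appendix.

\subsection{Protocols and the lower bound}\label{sec:prot}

\begin{condition}\label{cond:class}
In model \eqref{model}, $x\sim N(0,\Sigma)$ with $\Id\preceq\Sigma\preceq\kappa\Id$, and $e\sim N(0,\sigma^2)$ is independent of $x$ with $1\le\sigma\le2$. Moreover, $|\cS|\le s$ and $a\le|\beta^*_j|\le2a$ for all $j\in\cS$. The parameters satisfy $\kappa\ge6/5$, $s\le n$, $d\ge n^3$ and $0<a\le1/(5\sqrt s)$.
\end{condition}

Let $\cP=\cP(s,\kappa,a)$ be the class of these distributions. The zero estimator has error at most $2a\sqrt s$ on $\cP$. When $a\asymp\sqrt{\log(d)/n}$ this is already the Lasso rate, so that the remaining task is exactly the one that reweighting is meant to solve.

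\begin{definition}
Machine $i\in\{1,\dots,M\}$ holds a sample $D_i$ of $n_0=n/M$ observations. An \emph{$(R,B)$-protocol} has $R$ rounds. In each round all machines simultaneously publish binary messages of prescribed lengths, and the lengths for each machine add up to at most $B$ over the $R$ rounds. A message is any measurable function of the sender's sample, the messages of earlier rounds and a random seed. The outputs $\hat\beta\in\RR^d$ and $\hat\cS\subseteq\{1,\dots,d\}$ are any measurable functions of the messages and the seed.
\end{definition}

The protocol may know $s,\kappa$ and $a$. A scheme in which a central machine processes the messages with its own data and broadcasts an iterate is a protocol with twice as many rounds.

\begin{theorem}\label{thm:lower}
Assume Condition~\ref{cond:class}, let $R\ge1$ and $B\ge d$, and put
\[
\Gamma=\kappa R\cdot\frac Bd\cdot\frac ns\cdot\delta^{-2R}\log d .
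\]
There is an absolute constant $C_0$ such that, if
\begin{equation}\label{main.cond}
\min(M,n_0)\ge\Gamma^{C_0R},
\end{equation}
then for every $(R,B)$-protocol there is a distribution in $\cP$ under which
\begin{equation}\label{main.bound}
\|\hat\beta-\beta^*\|_2\ge\tfrac15\,a\sqrt s\,\delta^R\qquad\text{and}\qquad|\hat\cS\triangle\cS|\ge\tfrac15\,s\,\delta^{2R}
\end{equation}
hold with probability at least $1-1/\Gamma$.
\end{theorem}

\begin{remark}
Both $M$ and $n_0$ have to be large for any result of this kind. If $n_0$ is a large multiple of $\kappa s\log d$, one machine can run the Lasso alone. If $n_0\log d$ is small compared with $B/d$, the data can be pooled in one round. For $M=n_0=\sqrt n$ and fixed $R$ and $\kappa$, condition \eqref{main.cond} holds for large $n$ once $n/s$, $B/d$ and $\log d$ are at most $n^{c/R}$.
\end{remark}

\subsection{A chain of masked variables}\label{sec:chain}

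Set $T=R+\lceil1/\omega\rceil$ and $p=\lfloor d/T\rfloor$. Divide the covariates into $T$ blocks $x_1,\dots,x_T$ of size $p$. Any remaining covariates are independent standard normal variables and play no role. Define
\[
m_k=\frac s2(1-\delta^2)\delta^{2k-2},\quad \eta=\frac1{20T},\quad \alpha_k=\frac1{\sqrt{(1+\eta)m_k}},\quad\theta=\frac{\sqrt{\kappa-1}}2,\quad\gamma=\frac{3a\theta\sqrt{m_1}}{2\delta}.
\]
Draw $U=(u_1,\dots,u_T)$, $u_k\in\RR^p$, with independent entries. Each entry of $u_k$ equals $\pm\alpha_k$ with probability $\rho_k/2$ each, where $\rho_k=m_k/p$, and is zero otherwise. Given $U$, one observation is
\begin{equation}\label{chain}
y=\gamma w_1+\xi,\qquad x_k=z_k+g_ku_k\quad(1\le k\le T),
\end{equation}
where $\xi,w_1,\dots,w_{T+1}\in\RR$ and $z_1,\dots,z_T\in\RR^p$ are independent standard normal, and
\[
g_k=\theta(w_k-w_{k+1})\quad(k<T),\qquad g_T=\theta\big(w_T-\sqrt{1-\delta}\,w_{T+1}\big).
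\]
Each factor $g_k$ has variance at most $\kappa/2$. The numbers $m=m_T$ and $m_>=\sum_{k>R}m_k$ satisfy
\begin{equation}\label{sizes}
m\ge\frac{s\delta^{2R}}{15\sqrt\kappa},\qquad m_>\ge\frac25\,s\delta^{2R}.
\end{equation}

\begin{proposition}\label{prop:prior}
Assume Condition~\ref{cond:class} and $T\le n$. With probability at least $1-2T\exp\{-m/(1200T^2)\}$ over $U$, the law \eqref{chain} belongs to $\cP$ and $\cS$ is the support of $U$. Moreover, $\gamma^2\le2\kappa$.
\end{proposition}

Only the first block is correlated with $y$. Block $k+1$ is relevant because it cancels the noise $w_{k+1}$ in block $k$. A machine that knows $u_k$ can estimate $w_{k+1}$ for its own observations, correlate it with block $k+1$, and so help to find $u_{k+1}$. We show that there is essentially no faster way to move along the chain.

\subsection{Information analysis}\label{sec:info}

Fix a deterministic protocol and let $\Pi_r$ denote the messages of the first $r$ rounds. The quantity to be controlled is
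\[
J_r=I(u_{>r};\Pi_r\mid u_{\le r}),\qquad J_0=0 .
\]
For machine $i$, stack the $n_0$ copies of \eqref{chain} as $X_{ik}=Z_{ik}+g_{ik}u_k^\T\in\RR^{n_0\times p}$, with latent vectors $g_{ik},w_{ik}\in\RR^{n_0}$. Let $W$ consist of $U$ and all the $w_{ik}$. For a given $r<R$, put
\[
\cK_i=I\big((w_{ik})_{k\ge r+2}\,;\,D_i,\Pi_r,u_{\le r}\big),\qquad \mathrm H_{ik}=\EE(Z_{ik}\mid\Pi_{r+1},W).
\]
Thus $\cK_i$ measures what machine $i$ knows about its deep factors before it speaks in round $r+1$. The matrix $\mathrm H_{ik}$ records the directions in which its messages describe block $k$. The next three results hold for $0\le r<R$ under the assumptions of Theorem~\ref{thm:lower}.

\begin{proposition}\label{prop:column}
The information on the deep blocks satisfies
\[
J_{r+1}\le C\log d\sum_{k\ge r+2}\sum_{i=1}^M\Big\{\frac1p\,\EE\|\mathrm H_{ik}^\T g_{ik}\|_2^2+\frac{\kappa^2n_0^2}m\Big\}.
\]
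\end{proposition}

A message is therefore useful only to the extent that it is aligned with $g_{ik}$. A machine that knew $g_{ik}$ could make $\|\mathrm H_{ik}^\T g_{ik}\|_2^2$ as large as order $n_0p$ by sending a gradient. Without that knowledge it loses almost the whole factor $n_0$.

\begin{proposition}\label{prop:align}
For all $i$ and $k\ge r+2$, \ $\EE\|\mathrm H_{ik}^\T g_{ik}\|_2^2\le C\kappa B(1+\cK_i)+C\kappa^2Tn_0^3$.
\end{proposition}

The last inequality closes the loop. Bounding each $\cK_i$ separately by $1+J_r$ would cost a factor $M$ per round, but the machines have to share the published information.

\begin{proposition}\label{prop:share}
We have $\sum_{i=1}^M\cK_i\le C\Gamma^2(1+J_r)$.
\end{proposition}

Together these give $J_{r+1}\le\Gamma^{C}(M+n_0+J_r)$. Under \eqref{main.cond}, $J_R$ is then much smaller than the number $m_>$ of relevant variables beyond block $R$.

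\section{Optimization Algorithm}\label{sec:alg}

\subsection{Two gradient protocols}

In both protocols, each machine publishes the gradient of its average squared loss at a common point. The entries are clipped to $[-d^2,d^2]$ and rounded to multiples of $d^{-2}$, which takes at most $5d\log_2d$ bits per round. Let $\tilde\nabla(\beta)$ be the average of these messages at $\beta$. Every machine can then compute the next point.

\emph{Protocol A} is the accelerated proximal method of \citet{T2008} with restarts. Let $\lambda=C\sqrt{\kappa\log(d)/n}$, $\mathcal C=\{\|\beta\|_1\le2as\}$ and $K=\lceil12\sqrt\kappa\rceil$. Define $\vartheta_t\in(0,1]$ by $\vartheta_0=1$ and $(1-\vartheta_t)/\vartheta_t^2=1/\vartheta_{t-1}^2$. An epoch starts from $b_0=q_0\in\mathcal C$ and computes, for $t<K$,
\begin{align*}
c_t&=(1-\vartheta_t)b_t+\vartheta_tq_t,\\
q_{t+1}&=\arg\min_{q\in\mathcal C}\big\{\langle\tilde\nabla(c_t),q\rangle+\lambda\|q\|_1+\kappa\vartheta_t\|q-q_t\|_2^2\big\},\\
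b_{t+1}&=(1-\vartheta_t)b_t+\vartheta_tq_{t+1}.
\end{align*}
The first epoch starts from zero and each later one from the preceding $b_K$. The output is the result of the last complete epoch.

\emph{Protocol B} is iteratively reweighted $\ell_1$-penalization with a capped-$\ell_1$ penalty, in which each weighted program receives a single proximal gradient step. Starting from $\beta^{(0)}=0$,
\[
\beta^{(t+1)}_j=\mathrm{soft}\Big(\beta^{(t)}_j-\tfrac{10}{11}\tilde\nabla_j(\beta^{(t)}),\ \tfrac a{32}\one\{|\beta^{(t)}_j|<7a/16\}\Big),
\]
where $\mathrm{soft}(v,\lambda)=\mathrm{sign}(v)(|v|-\lambda)_+$. The outputs are $\beta^{(R)}$ and its support.

\subsection{Complexity theory}

The following guarantees use standard arguments. We include them to show that Theorem~\ref{thm:lower} is tight within its own model.

\begin{theorem}\label{thm:upper}
Assume Condition~\ref{cond:class}, $\kappa\le n$ and $n\ge Cs\log d$. The following hold with probability tending to one as $s\to\infty$, uniformly over $\cP$.
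\begin{enumerate}
\item[(i)] After $R$ rounds, Protocol A has $\|\hat\beta-\beta^*\|_2\le2a\sqrt s\,2^{-\lfloor R/K\rfloor}+C\sqrt{\kappa s\log(d)/n}$.
\item[(ii)] If $\kappa=6/5$ and $a\ge C\sqrt{\log(d)/n}$, Protocol B has $\|\hat\beta-\beta^*\|_2\le3a\sqrt s\,5^{-R}+C\sqrt{s/n}$, and $\hat\cS=\cS$ for all $R\ge\log_5(20\sqrt s)+1$.
\end{enumerate}
\end{theorem}

\begin{condition}\label{cond:regime}
Each machine may send $B_0\ge5d\log_2d$ bits per round. For fixed $\epsilon,A>0$, we have $\min(M,n_0)\ge n^\epsilon$ and $Cs\log d\le n$, and each of $n/s$, $\log d$ and $B_0/d$ is at most $(\log n)^A$.
\end{condition}

The \emph{round complexity} of a task is the least $R$ for which some protocol completes it with probability at least $1/2$ under every distribution in $\cP$.

\begin{corollary}\label{cor}
Assume Conditions~\ref{cond:class} and~\ref{cond:regime}, and let $n$ be large.
\begin{enumerate}
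\item[(i)] Let $a=1/(5\sqrt s)$, $\kappa\le(\log n)^{2-\epsilon}$ and $C\sqrt{\kappa s\log(d)/n}\le\varepsilon\le c$. The round complexity of achieving $\|\hat\beta-\beta^*\|_2\le\varepsilon$ is of order $\sqrt\kappa\log(1/\varepsilon)$.
\item[(ii)] Let $\kappa=6/5$ and $a=C_1\sqrt{\log(d)/n}$, and let $C_1,C_2$ be large fixed constants. The round complexity of achieving $\|\hat\beta-\beta^*\|_2\le C_2\sqrt{s/n}$ is of order $\log\log d$.
\item[(iii)] In the setting of (ii), the round complexity of achieving $\hat\cS=\cS$ is at least of order $\sqrt{\log s}$ and at most of order $\log s$.
\end{enumerate}
The implied constants depend only on $\epsilon,A,C_1$ and $C_2$.
\end{corollary}

In (i) the lower bound covers every accuracy down to the Lasso rate. The gap in (iii) comes from the factor $\delta^{-2R}$ in $\Gamma$: the deep blocks are small, and our recursion lets information about them grow quickly.

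\section{Extension to Statistical Queries}\label{sec:sq}

A second way to limit a round is to allow very many messages, each of which is a noisy expectation \citep{K1998,FGRVX2017}. A query is a measurable function $\phi:\RR\times\RR^d\to[0,1]$ with mean $\mu=\EE\phi(y,x)$. An answer is \emph{admissible at precision $N$} if it is within $\max\{1/N,\sqrt{\mu(1-\mu)/N}\}$ of $\mu$. The queries of a round may depend on all answers from earlier rounds. The answers are chosen by an adversary, which makes a lower bound easier to prove than for protocols. In return, the range of parameters is much wider.

\begin{theorem}\label{thm:sq}
Assume Condition~\ref{cond:class}. Fix $\epsilon\in(0,1/2)$, and let $\kappa\le n^{\epsilon/10}$, $R\ge1$ and $s\delta^{2R}\ge n^{1/2+\epsilon}$. Consider any algorithm that makes at most $\exp(n^{\epsilon/4})$ queries in $R$ rounds. There are a distribution in $\cP$ and answers admissible at precision $n^{1+\epsilon}$ for which \eqref{main.bound} holds with probability $1-o(1)$ as $n\to\infty$.
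\end{theorem}

For bounded $\kappa$ and $s\ge n^{1/2+2\epsilon}$, exact selection therefore needs order $\log s$ rounds of queries. This holds even though the answers are more accurate than $n$ observations would provide.

\begin{remark}
The exponent $1/2$ cannot be lowered in the bound on the estimation error. One round of truncated moment queries yields $\tilde\Sigma$ and $\tilde b$ that approximate $\Sigma$ and $\EE(yx)$ entrywise within $\tau=C\kappa(\log n)^2/\sqrt n$. Minimize $\|\beta\|_1$ subject to $\|\tilde\Sigma\beta-\tilde b\|_\infty\le\tau(1+2as)$. Since $\beta^*$ is feasible, the error $\Delta$ satisfies $\|\Delta\|_1\le2\sqrt s\|\Delta\|_2$ and $\|\Delta\|_2^2\le2\tau(1+2as)\|\Delta\|_1+\tau\|\Delta\|_1^2$. Hence $\|\Delta\|_2\le12s\tau$ when $s\tau\le1/8$. For $s$ polynomially smaller than $\sqrt n$ and bounded $\kappa$, one round thus gives a polynomially small error.
\end{remark}

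\appendix

\section{Preliminaries}

\begin{lemma}\label{lem:prot}
Let $D_1,\dots,D_M$ be conditionally independent given a variable $\Theta$. For a deterministic protocol, let $\Pi$ consist of the messages of the first $r$ rounds and any subset of those of round $r+1$.
\begin{enumerate}
\item[(i)] We have $\{\Pi=\pi\}=\bigcap_i\{D_i\in A_i(\pi)\}$, where $A_i(\pi)$ depends only on the first $r$ rounds and on the message of machine $i$ in round $r+1$, if included. Given $\Theta$ and $\Pi=\pi$, the samples are independent, and $D_i$ has its law given $\Theta$ conditioned on $A_i(\pi)$.
\item[(ii)] For every set $\cM$ of machines,
\[
I(\Theta;\Pi\mid D_\cM)\le I(\Theta;\Pi),\qquad I(\Theta;D_\cM\mid\Pi)\le I(\Theta;D_\cM).
\]
The same holds conditionally on any function of $\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $A_i(\pi)$ be the set of samples on which machine $i$ sends its messages in $\pi$ when shown the earlier rounds of $\pi$.

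For (ii), list the messages $\pi_1,\pi_2,\dots$ in chronological order. If the sender of $\pi_t$ is in $\cM$, then $I(\Theta;\pi_t\mid\pi_{<t},D_\cM)=0$. Otherwise (i) gives $H(\pi_t\mid\pi_{<t},\Theta,D_\cM)=H(\pi_t\mid\pi_{<t},\Theta)$, so that $I(\Theta;\pi_t\mid\pi_{<t},D_\cM)\le I(\Theta;\pi_t\mid\pi_{<t})$. Summing over $t$ proves the first inequality. The second follows by expanding $I(\Theta;\Pi,D_\cM)$ in both orders. Conditioning on a function of $\Theta$ preserves the hypothesis.
\end{proof}

\begin{lemma}\label{lem:dv}
(i) Let $(\chi,\zeta)$ be random variables and $f\ge0$. If $\EE e^{f(\chi,z)}\le2$ for every fixed $z$, then $\EE f(\chi,\zeta)\le I(\chi;\zeta)+1$.

(ii) If $Z$ is a standard normal vector and $E$ is an event of probability $q>0$, then $\|\EE(Z\mid E)\|_2^2\le2\log(1/q)$.
\end{lemma}

\begin{proof}
Part (i) is the Donsker--Varadhan inequality for the joint law against the product of the marginals. For (ii), let $v=\EE(Z\mid E)$. Jensen's inequality gives $e^{\|v\|_2^2}\le\EE(e^{\langle v,Z\rangle}\mid E)\le e^{\|v\|_2^2/2}/q$.
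\end{proof}

\begin{lemma}\label{lem:rare}
Let $\chi$ take the values $0,+,-$ with probabilities $1-\rho,\rho/2,\rho/2$, and let $\Pi$ have law $P_\chi$ given $\chi$. Put $\Delta=\KL(P_0\|P_+)+\KL(P_0\|P_-)$. Then $I(\chi;\Pi)\le C\rho\log(e/\rho)\,\Delta$.
\end{lemma}

\begin{proof}
Let $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the inequalities
\[
h^2(P,Q)\le\KL(P\|Q)\le(2+\log\|dP/dQ\|_\infty)\,h^2(P,Q);
\]
for the second, see \citet{YB1998}. Let $\bar P$ be the marginal law of $\Pi$. By convexity, $\KL(P_0\|\bar P)\le\rho\Delta/2$. Hence $h^2(P_\pm,\bar P)\le2h^2(P_\pm,P_0)+2h^2(P_0,\bar P)\le3\Delta$. Since $dP_\pm/d\bar P\le2/\rho$,
\[
I(\chi;\Pi)=(1-\rho)\KL(P_0\|\bar P)+\frac\rho2\sum_\pm\KL(P_\pm\|\bar P)\le\frac{\rho\Delta}2+3\rho\Delta\{2+\log(2/\rho)\}.\qedhere
\]
\end{proof}

We record some consequences of the assumptions of Theorem~\ref{thm:lower}. Every factor in $\Gamma$ is at least one, and $\Gamma\ge2$. By \eqref{sizes} and $T\le R+1+\sqrt\kappa/2$,
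\begin{equation}\label{book}
\max(\kappa,\log d)\le\Gamma,\qquad T\le3\Gamma,\qquad n/m\le15\Gamma,\qquad B/p\le6\Gamma .
\end{equation}
For $C_0$ large, \eqref{main.cond} also gives $T\le n$, $p\ge n^2$, $1/p\le\rho_k\le1/2$ and $n_0\ge\log d$, and it makes $d$ larger than any given constant.

\section{Proofs of Propositions}

\subsection{Proof of Proposition~\ref{prop:prior}}

By the Chernoff bound, with the stated probability every $u_k$ has between $(1-\eta)m_k$ and $(1+\eta)m_k$ nonzero entries. On this event $U$ has at most $s$ nonzero entries, and $\nu_k=\|u_k\|_2^2\in[1-2\eta,1]$.

Let $\mathrm U\in\RR^{d\times T}$ have the vectors $u_k$, each placed in its block, as columns. Let $\mathrm N=\mathrm{diag}(\nu_k)$, and let $\mathrm A$ be tridiagonal with diagonal $(2,\dots,2,2-\delta)$ and off-diagonal entries $-1$. Then
\[
\Sigma=\Id+\theta^2\mathrm U\mathrm A\mathrm U^\T,\qquad\EE(yx)=\gamma\theta\,\mathrm Ue_1 .
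\]
Since $0\preceq\mathrm A\preceq4\Id$, we have $\Id\preceq\Sigma\preceq\kappa\Id$. The pair $(y,x)$ is jointly Gaussian, so \eqref{model} holds with independent normal noise and
\[
\beta^*=\frac\gamma\theta\,\mathrm U\mathrm N^{-1}v,\qquad\text{where}\quad(\theta^{-2}\mathrm N^{-1}+\mathrm A)v=e_1 .
\]

Put $\varphi(q)=(1-q)^2/q$, so that $\theta^{-2}=\varphi(\delta)$. For $v^{(q)}=(q,q^2,\dots,q^T)$, the $k$th entry of $(\theta^{-2}\mathrm N^{-1}+\mathrm A)v^{(q)}-e_1$ is
\[
q^k\{\varphi(\delta)/\nu_k-\varphi(q)\}+\one\{k=T\}(q-\delta)q^T .
\]
This is nonnegative for $q=\delta$. It is nonpositive for $q=(1-2\eta)\delta$, because then $\varphi(q)\ge\varphi(\delta)/(1-2\eta)$. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Therefore
\[
0.9\,\delta^k\le(1-2\eta)^k\delta^k\le v_k\le\delta^k .
\]
The nonzero entries of $\beta^*$ in block $k$ have magnitude $(3a/2)\,v_k/(\delta^k\nu_k\sqrt{1+\eta})$, which lies in $[a,2a]$.

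Finally, $\sigma^2=1+\gamma^2(1-v_1)\ge1$. We have $1/T\le\omega/(1+\omega)\le1-\delta$, and hence $1-v_1\le1-\delta+2\eta\le1.1(1-\delta)$. Also
\[
\gamma^2(1-\delta)=\frac98\,a^2s\,\frac{1+\delta}\delta\le1.04 .
\]
Thus $\sigma\le2$ and $\gamma^2\le0.52(\sqrt\kappa+1)\le2\kappa$. \qed

\subsection{Proof of Proposition~\ref{prop:column}}

Write $\Pi=\Pi_{r+1}$, and let $W_{-kj}$ be $W$ without the entry $u_{kj}$. The entries of $U$ are independent of each other and of the latent vectors. The chain rule therefore gives
\begin{equation}\label{direct.sum}
J_{r+1}\le\sum_{k\ge r+2}\sum_{j=1}^pI(u_{kj};\Pi\mid W_{-kj}).
\end{equation}
Fix $k$, $j$ and the value of $W_{-kj}$. Let $P_0$ and $P_\pm$ be the laws of $\Pi$ when $u_{kj}=0$ and $u_{kj}=\pm\alpha_k$, and let $\EE_0$ refer to $u_{kj}=0$. Put $\zeta_i=\alpha_k\langle g_{ik},X_{ikj}\rangle$ and $\tau_i=\alpha_k\|g_{ik}\|_2$, where $X_{ikj}$ is column $j$ of $X_{ik}$. Under $\EE_0$ this column is pure noise and $\zeta_i\sim N(0,\tau_i^2)$. By Lemma~\ref{lem:prot}(i),
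\[
\frac{P_\pm(\pi)}{P_0(\pi)}=\prod_{i=1}^M\EE_0\big(e^{\pm\zeta_i-\tau_i^2/2}\mid\Pi=\pi\big).
\]
With $\Delta$ as in Lemma~\ref{lem:rare}, it follows that
\[
\Delta=\sum_{i=1}^M\Big[\tau_i^2-\EE_0\log\big\{\EE_0(e^{\zeta_i}\mid\Pi)\,\EE_0(e^{-\zeta_i}\mid\Pi)\big\}\Big].
\]

Let $\zeta_i'$ be a conditionally independent copy of $\zeta_i$ given $\Pi$, and let $V_i$ be their conditional variance. The product in braces equals $\EE_0\{\cosh(\zeta_i-\zeta_i')\mid\Pi\}\ge1+V_i$. Now use $\log(1+V_i)\ge V_i-V_i^2/2$, together with $\EE_0V_i=\tau_i^2-\EE_0\{\EE_0(\zeta_i\mid\Pi)\}^2$ and $\EE_0V_i^2\le\EE_0\zeta_i^4=3\tau_i^4$. This yields
\[
\Delta\le\sum_{i=1}^M\Big[\EE_0\{\EE_0(\zeta_i\mid\Pi)\}^2+\tfrac32\tau_i^4\Big].
\]

On $\{u_{kj}=0\}$, an event of probability at least $1/2$, we have $\EE_0(\zeta_i\mid\Pi)=\alpha_k(\mathrm H_{ik}^\T g_{ik})_j$. Averaging over $W_{-kj}$ and applying Lemma~\ref{lem:rare},
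\[
I(u_{kj};\Pi\mid W_{-kj})\le C\rho_k\log d\sum_{i=1}^M\Big\{\alpha_k^2\,\EE(\mathrm H_{ik}^\T g_{ik})_j^2+\alpha_k^4\kappa^2n_0^2\Big\}.
\]
Insert this into \eqref{direct.sum} and use $\rho_k\alpha_k^2\le1/p$ and $p\rho_k\alpha_k^4\le1/m$. \qed

\subsection{Proof of Proposition~\ref{prop:align}}

Drop the indices $i,k$ from $X,Z,g,u$ and $\mathrm H$, and denote columns by a subscript $j$. Let $\Pi'$ consist of $\Pi_r$ and the message of machine $i$ in round $r+1$. By Lemma~\ref{lem:prot}(i), $\mathrm H=\EE(Z\mid\Pi',W)$. The difficulty is that $\mathrm H$ depends on $g$ through the conditioning. We approximate it by a matrix that machine $i$ could compute from $D_i$, $\Pi_r$ and $u_{\le r}$.

\medskip\noindent{\sc Step 1: pinning.} Independently of everything else, draw a uniform permutation $(j_1,\dots,j_p)$ and a uniform $t\in\{0,\dots,\lfloor p/2\rfloor\}$. Set $V=\{j_1,\dots,j_t\}$. Conditional expectations and informations below are computed for fixed $V$ and then averaged over $V$. Define a matrix $\mathrm G$ by
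\[
\mathrm G_j=\EE(Z_j\mid\Pi',W,X_V)\quad(j\notin V),\qquad\mathrm G_j=0\quad(j\in V).
\]
Each $j$ lies outside $V$ with probability at least $1/2$, and $g$ is a function of $W$. By Jensen's inequality,
\begin{equation}\label{HG}
\EE\|\mathrm H^\T g\|_2^2\le2\,\EE\|\mathrm G^\T g\|_2^2 .
\end{equation}

\noindent{\sc Step 2: the size of $\mathrm G$.} Let $q(\pi)=\PP\{D_i\in A_i(\pi)\mid W,X_V\}$. Given $(W,X_V)$, the columns of $Z$ outside $V$ are standard normal. Lemmas~\ref{lem:prot}(i) and~\ref{lem:dv}(ii) give $\|\mathrm G\|_\F^2\le2\log\{1/q(\Pi')\}$.

Fix also the samples of the other machines. Then $\Pi'$ is determined by the messages of machine $i$, so it has at most $2^B$ possible values $\pi$, and each occurs with probability $q(\pi)$. Hence
\begin{equation}\label{Gsize}
\PP(\|\mathrm G\|_\F^2>4B)\le\PP\{q(\Pi')<e^{-2B}\}\le2^Be^{-2B}\le e^{-B}.
\end{equation}

\noindent{\sc Step 3: removing the dependence on $W$.} Let $\tilde X_j$ be the projection of $X_j$ onto the Euclidean ball of radius $L=3\sqrt{n_0}$. Put $\mathcal F=(\Pi',u_{\le r})$, and define $\bar{\mathrm G}_j=\EE(\tilde X_j\mid\mathcal F,X_V)$ for $j\notin V$ and $\bar{\mathrm G}_j=0$ for $j\in V$.

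We have $\|Z_j-\tilde X_j\|_2\le(\|Z_j\|_2-L)_++\|g\|_2|u_j|$. Gaussian concentration and $n_0\ge\log d$ give $\EE\|Z-\tilde X\|_\F^2\le C\kappa n_0$. By Pinsker's inequality,
\[
\EE\big\|\EE(\tilde X_j\mid\mathcal F,W,X_V)-\EE(\tilde X_j\mid\mathcal F,X_V)\big\|_2^2\le2L^2\,I(X_j;W\mid\mathcal F,X_V).
\]
Given $V$, the index $j_{t+1}$ is uniform on the complement of $V$. The chain rule along the permutation therefore shows that
\[
\EE\sum_{j\notin V}I(X_j;W\mid\mathcal F,X_V)\le\frac p{\lfloor p/2\rfloor+1}\,I(X;W\mid\mathcal F)\le2\,I(D_i;W\mid u_{\le r}).
\]
The last step is Lemma~\ref{lem:prot}(ii) with $\Theta=W$. Given $W$, the sample $D_i$ is Gaussian with identity covariance. Comparison with the standard normal law bounds $I(D_i;W\mid u_{\le r})$ by half the expected squared norm of its mean, which is at most $n_0(\gamma^2+T\kappa)\le3\kappa Tn_0$. Altogether,
\begin{equation}\label{Gbar}
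\EE\|\mathrm G-\bar{\mathrm G}\|_\F^2\le C\kappa Tn_0^2 .
\end{equation}

\noindent{\sc Step 4: alignment.} Let $\mathrm G^\circ$ be the projection of $\bar{\mathrm G}$ onto the Frobenius ball of radius $2\sqrt B$. It is a function of $(D_i,\Pi_r,u_{\le r},V)$, while $g$ is a function of $(w_{i\ell})_{\ell\ge r+2}$. Hence $I(g;\mathrm G^\circ)\le\cK_i$.

For a fixed matrix $\mathrm Q$ in that ball, $\|\mathrm Q^\T g\|_2^2/(8\kappa B)$ is a combination of $\chi^2_1$ variables with nonnegative weights summing to at most $1/4$. Its exponential moment is thus at most $\sqrt2$. Lemma~\ref{lem:dv}(i) gives
\begin{equation}\label{Gcirc}
\EE\|\mathrm G^{\circ\T}g\|_2^2\le8\kappa B(1+\cK_i).
\end{equation}

Let $E=\{\|\mathrm G\|_\F^2\le4B,\ \|g\|_2^2\le16\kappa n_0\}$. By \eqref{Gsize} and Gaussian concentration, $\PP(E^{\rm c})\le2d^{-10}$. On $E$, the projection does not increase the distance to $\mathrm G$, so
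\[
\|\mathrm G^\T g\|_2^2\le2\|\mathrm G^{\circ\T}g\|_2^2+32\kappa n_0\|\mathrm G-\bar{\mathrm G}\|_\F^2 .
\]
Moreover, $\EE\|\mathrm G^\T g\|_2^4\le\EE\|Z^\T g\|_2^4\le C(\kappa pn_0)^2$, so $E^{\rm c}$ contributes at most $C\kappa$ to $\EE\|\mathrm G^\T g\|_2^2$. Combining this with \eqref{HG}, \eqref{Gbar} and \eqref{Gcirc} proves the claim. \qed

\subsection{Proof of Proposition~\ref{prop:share}}

Let $M'=\lfloor m/(4\kappa n_0)\rfloor$. By \eqref{book}, $m/(4\kappa n_0)\ge M/(60\Gamma^2)\ge1$. The machines can therefore be divided into at most $C\Gamma^2$ groups of size at most $M'$. It suffices to show that $\sum_{i\in\cM}\cK_i\le1+J_r$ for each group $\cM$.

Write $w^+=(w_{ik})_{i\in\cM,k\ge r+2}$ and $w^-=(w_{ik})_{i\in\cM,k\le r+1}$. The latent vectors of different machines are independent, so
\begin{equation}\label{share}
\sum_{i\in\cM}\cK_i\le I(w^+;D_\cM,\Pi_r,u_{\le r})=I(w^+;D_\cM,u_{\le r})+I(w^+;\Pi_r\mid D_\cM,u_{\le r}).
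\end{equation}
Given $(U,D_\cM)$, the messages are a function of the other samples and are independent of $w^+$. The last term is thus at most $I(U;\Pi_r\mid D_\cM,u_{\le r})$. By Lemma~\ref{lem:prot}(ii) with $\Theta=U$, this is at most $J_r$.

For the other term in \eqref{share}, note that $w^-$, $u_{\le r}$, the responses and the blocks $1,\dots,r$ are jointly independent of $w^+$. The term is therefore at most the expected divergence, from the standard normal law, of the blocks $k>r$ of $D_\cM$ given $(w^-,w^+)$.

Let $g_k$ stack the vectors $g_{ik}$, $i\in\cM$. It has $N\le m/(4\kappa)$ entries. Given $(w^-,w^+)$, the columns of the stacked blocks are independent, and those of block $k$ have law
\[
(1-\rho_k)N(0,\Id)+\frac{\rho_k}2N(\alpha_kg_k,\Id)+\frac{\rho_k}2N(-\alpha_kg_k,\Id).
\]
The $\chi^2$-divergence of this law from $N(0,\Id)$ is $\rho_k^2\{\cosh(\alpha_k^2\|g_k\|_2^2)-1\}$, and it dominates the Kullback--Leibler divergence. Since $\EE\exp(\alpha_k^2\|g_k\|_2^2)\le(1-\kappa/m)^{-N/2}\le e^{1/4}$, the total is at most $\sum_kp\rho_k^2\le s^2/p\le1$. \qed

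\section{Proofs of Theorems}

\subsection{Proof of Theorem~\ref{thm:lower}}

We bound the probability that \eqref{main.bound} fails, averaged over $U$. The seed can then be fixed, so assume that the protocol is deterministic. Propositions~\ref{prop:column} and~\ref{prop:align} give
\[
J_{r+1}\le CT\log d\,\Big\{\frac{\kappa B}p\Big(M+\sum_i\cK_i\Big)+\kappa^2T\frac{Mn_0^3}p+\kappa^2\frac{Mn_0^2}m\Big\}.
\]
Here $Mn_0^3/p\le n_0$ and $Mn_0^2/m=n_0\,n/m$. By Proposition~\ref{prop:share} and \eqref{book}, $J_{r+1}\le\Gamma^C(M+n_0+J_r)$. Since $J_0=0$ and $M+n_0\le2n/\min(M,n_0)$, we obtain
\begin{equation}\label{JR}
1+J_R\le\Gamma^{CR}\,\frac n{\min(M,n_0)}\le\Gamma^{(C-C_0)R}\,n .
\end{equation}

Let $\cS_>$ be the support of $u_{>R}$, and let $A$ be a fixed set of indices in the blocks $k>R$. An index in block $k$ belongs to $A\triangle\cS_>$ with probability at least $\rho_k$, independently of the other indices. The Chernoff bound gives
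\begin{equation}\label{guess}
\PP(|A\triangle\cS_>|\le m_>/2)\le e^{-m_>/8}.
\end{equation}
Now let $\hat A$ be any such set computed from $\Pi_R$. Apply Lemma~\ref{lem:dv}(i) with $\chi=u_{>R}$, $\zeta=(\Pi_R,u_{\le R})$ and $f$ equal to $m_>/8$ times the indicator of the event in \eqref{guess}. Since $I(\chi;\zeta)=J_R$ and $m_>\ge2n/(5\Gamma)$, \eqref{JR} yields
\[
\PP(|\hat A\triangle\cS_>|\le m_>/2)\le\frac{8(1+J_R)}{m_>}\le\frac1{3\Gamma}
\]
for $C_0$ large.

Use this for the restrictions to the blocks $k>R$ of two sets, $\hat\cS$ and $\tilde\cS=\{j:|\hat\beta_j|\ge a/2\}$. By \eqref{book} and \eqref{main.cond}, the event of Proposition~\ref{prop:prior} also fails with probability at most $1/(3\Gamma)$. Outside these three exceptional events, the law \eqref{chain} is in $\cP$, and both sets differ from $\cS$ in at least $m_>/2\ge s\delta^{2R}/5$ places. Then also
\[
\|\hat\beta-\beta^*\|_2^2\ge\frac{a^2}4|\tilde\cS\triangle\cS|\ge\frac{a^2s\delta^{2R}}{20}.
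\]
Hence some value of $U$ gives a law in $\cP$ under which \eqref{main.bound} has probability at least $1-1/\Gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

With probability tending to one, all entries of $(Y,X)$ are at most $C\sqrt{\kappa\log d}$ in magnitude. All iterates below have $\ell_1$-norm at most $C\sqrt s$. No clipping then occurs, and $\|\tilde\nabla-\nabla\hL\|_\infty\le d^{-2}$ at every iterate.

\medskip\noindent{\sc Part (i).} We use the restricted convexity and smoothness bounds for Gaussian designs in \citet{ANW2012}. With probability at least $1-e^{-cn}$, for all $v\in\RR^d$ and $\tau=C\kappa\log(d)/n$,
\[
\tfrac12\|v\|_2^2-\tau\|v\|_1^2\le v^\T\hat\Sigma v\le2\kappa\|v\|_2^2+\tau\|v\|_1^2 .
\]
Also $\|\nabla\hL(\beta^*)\|_\infty\le\lambda$ with probability tending to one. The set $\mathcal C$ contains $\beta^*$ and has $\ell_1$-diameter at most $\sqrt s$. Put $F=\hL+\lambda\|\cdot\|_1$ and $r_n=\kappa s\log(d)/n$. For $\beta\in\mathcal C$ and $\Delta=\beta-\beta^*$,
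\begin{equation}\label{growth}
F(\beta)-F(\beta^*)\ge\tfrac14\|\Delta\|_2^2-\tau s-2\lambda\sqrt s\|\Delta\|_2\ge\tfrac18\|\Delta\|_2^2-Cr_n .
\end{equation}

Let $\ell_t(q)=\hL(c_t)+\langle\nabla\hL(c_t),q-c_t\rangle+\lambda\|q\|_1$, which is convex and at most $F(q)$. Since $b_{t+1}-c_t=\vartheta_t(q_{t+1}-q_t)$, the smoothness bound gives
\[
F(b_{t+1})\le(1-\vartheta_t)F(b_t)+\vartheta_t\big\{\ell_t(q_{t+1})+\kappa\vartheta_t\|q_{t+1}-q_t\|_2^2\big\}+\vartheta_t^2\tau s .
\]
By the optimality of $q_{t+1}$, the expression in braces is at most
\[
F(\beta^*)+\kappa\vartheta_t\big(\|q_t-\beta^*\|_2^2-\|q_{t+1}-\beta^*\|_2^2\big)+\sqrt s/d^2 .
\]
Subtract $F(\beta^*)$, divide by $\vartheta_t^2$ and sum over $t<K$. Using $\sum_{t<K}\vartheta_t^{-1}=\vartheta_{K-1}^{-2}$ and $\vartheta_{K-1}\le2/K$, we get
\[
F(b_K)-F(\beta^*)\le4\kappa K^{-2}\|b_0-\beta^*\|_2^2+Cr_n .
\]
By \eqref{growth}, $\|b_K-\beta^*\|_2^2\le\frac14\|b_0-\beta^*\|_2^2+Cr_n$. Iterating over the epochs proves (i).

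\medskip\noindent{\sc Part (ii).} Here $\|\Id-\frac{10}{11}\Sigma\|_2\le1/11$. Standard singular value bounds for Gaussian matrices and a union bound show that, with probability tending to one, every principal submatrix of $\Id-\frac{10}{11}\hat\Sigma$ of size at most $500s$ has norm at most $1/10$. Given $X$, both $\ora-\beta^*$ and $\nabla\hL(\ora)$ are centered Gaussian vectors whose entries have variance at most $C/n$. So, with probability tending to one,
\[
\|\ora-\beta^*\|_\infty\le a/8,\qquad\|\nabla\hL(\ora)\|_\infty\le a/128,\qquad\|\ora-\beta^*\|_2\le C\sqrt{s/n}.
\]

Let $\Delta_t=\beta^{(t)}-\ora$. The vector to be thresholded is $\ora+v+\zeta$, where $v=(\Id-\frac{10}{11}\hat\Sigma)\Delta_t$, $|\zeta_j|\le d^{-2}$ on $\cS$ and $|\zeta_j|\le a/64$ off $\cS$. We show by induction that $\|\Delta_t\|_2\le2.2a\sqrt s$ and that $\Delta_t$ has at most $226s$ nonzero entries. Both hold for $t=0$.

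At most $26s$ indices outside $\cS$ are unpenalized, since each has $|\Delta_{t,j}|\ge7a/16$. A penalized index outside $\cS$ becomes nonzero only if $|v_j|>a/64$. There are fewer than $199s$ of these, because any $199s$ entries of $v$ have norm at most $0.22a\sqrt s$. This proves the sparsity claim for $t+1$.

An index that is penalized and in $\cS$, or unpenalized and outside $\cS$, has $|\Delta_{t,j}|\ge7a/16$. In all cases, therefore,
\[
|\Delta_{t+1,j}|\le|v_j|+|\Delta_{t,j}|/14+d^{-2}.
\]
Summing squares over the support of $\Delta_{t+1}$ gives $\|\Delta_{t+1}\|_2\le\|\Delta_t\|_2/5+1/d$. This completes the induction and shows that $\|\Delta_t\|_2\le2.2a\sqrt s\,5^{-t}+2/d$, which implies the error bound.

For $t\ge\log_5(20\sqrt s)$ we have $\|\Delta_t\|_2<a/8$. Every index outside $\cS$ is then penalized and has $|v_j|<a/64$, so it vanishes at step $t+1$. The entries in $\cS$ are nonzero because $\|\Delta_{t+1}\|_2<a/8$. \qed

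\subsection{Proof of Corollary~\ref{cor}}

The upper bounds follow from Theorem~\ref{thm:upper}. For the lower bounds, apply Theorem~\ref{thm:lower} with $B=RB_0$, padding shorter protocols with empty rounds. For $R\le\log n$, Condition~\ref{cond:regime} gives $\log\Gamma\le C(1+A)\log\log n+2R\omega$. Thus \eqref{main.cond} holds if $R(\log\log n+R\omega)$ is at most a small multiple of $\log n$.

In (i), take $R=\lfloor\omega^{-1}\log\{1/(26\varepsilon)\}\rfloor$. It is at least one and of order $\sqrt\kappa\log(1/\varepsilon)$. We have $R\omega=O(\log\log n)$ and $R\log\log n=o(\log n)$, and the error is at least $\delta^R/25>\varepsilon$.

In (ii), take $R=\lfloor(\log\log d)/(4\omega)\rfloor=O(\log\log n)$. The error is then at least $(C_1/5)(\log d)^{1/4}\sqrt{s/n}$.

In (iii), take $R$ to be a small multiple of $\sqrt{\log n}$. The second bound in \eqref{main.bound} implies $\hat\cS\ne\cS$. \qed

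\subsection{Proof of Theorem~\ref{thm:sq}}

We use the same prior and fix the random seed. For large $n$ the assumptions give $T\le\sqrt\kappa\log n$, $p\ge n^2$ and $m\ge n^{1/2+0.9\epsilon}$. The event of Proposition~\ref{prop:prior} thus has probability $1-o(1)$. Put
\[
N=n^{1+\epsilon},\qquad t=\lceil n^{\epsilon/4}\rceil,\qquad L=4\sqrt{\log n},\qquad\varrho=\kappa L^2/m,
\]
and note that $t\varrho\sqrt N\to0$. We construct surrogate answers such that those of round $r+1$ depend only on $u_{\le r+1}$.

Let $\phi$ be a query of round $r+1\le R$. By induction it is determined by $u_{\le r}$, which we condition on. Integrating out $\xi$, $w_{\le r}$, $z_{\le r}$ and the unused covariates turns $\phi$ into a function $\psi(w_{r+1},x_{>r})\in[0,1]$. Write $z=z_{>r}$ and $v=(g_ku_k)_{k>r}$. Then $\mu=\EE\psi(w_{r+1},z+v)$, where the expectation is for fixed $U$. Let $\mu_0=\EE\psi(w_{r+1},z)$. Replacing $\phi$ by $1-\phi$ if necessary, assume $\mu_0\le1/2$.

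Define $\bar v$ like $v$, with each $w_k$ replaced by $\bar w_k=w_k\one\{|w_k|\le L\}$. Using $\bar v$ in place of $v$ changes $\mu$ by at most $n^{-6}$. A Gaussian change of measure gives
\begin{equation}\label{sq.exp}
\big|\mu-\mu_0-\ell-\EE\{\psi(w_{r+1},z)\Psi_U\}\big|\le n^{-6},
\end{equation}
where
\[
\Psi_U=\EE\big(e^{\langle\bar v,z\rangle-\|\bar v\|_2^2/2}-1-\langle\bar v,z\rangle\mid w_{r+1},z\big),\qquad\ell=\EE\{\psi(w_{r+1},z)\langle\bar v,z\rangle\}.
\]
The variables $\bar w_k$ with $k>r+1$ are centered and independent of $(w_{r+1},z)$. Hence $\ell=\theta\langle u_{r+1},h\rangle$ with $h=\EE\{\psi(w_{r+1},z)\bar w_{r+1}z_{r+1}\}$. The surrogate answer is $\mu_0+\ell$, which depends only on $u_{\le r+1}$.

To bound the remainder we use a tensor power argument, as in \citet{BBHLS2021}. Let $U'$ be an independent copy of $u_{>r}$, and let $O$ be the number of indices in the supports of both $U'$ and $u_{>r}$. It is a sum of independent Bernoulli variables with mean at most $s^2/p\le1$, so $\EE e^{O}\le6$.

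We have $\EE(\Psi_U\Psi_{U'})=\EE(e^{\chi}-1-\chi)$ with $\chi=\langle\bar v,\bar v'\rangle$. Here $\bar v'$ is built from $U'$, the same $w_{r+1}$, and independent copies of the later $w_k$. Since $|\chi|\le\varrho O$, it follows that $|\EE(\Psi_U\Psi_{U'})|\le(\varrho O)^2e^{\varrho O}$. Apply the Cauchy--Schwarz inequality to $\langle\psi^{\otimes2t},\EE_U\Psi_U^{\otimes2t}\rangle$, and use $\EE\psi^2\le\mu_0$, $2t\varrho\le1/2$ and $O^{4t}\le(8t/e)^{4t}e^{O/2}$. This gives
\[
\EE_U\{\EE(\psi\Psi_U)\}^{2t}\le\mu_0^t\big[\EE_{U,U'}\{\EE(\Psi_U\Psi_{U'})\}^{2t}\big]^{1/2}\le\sqrt6\,\big(8t\varrho\sqrt{\mu_0}/e\big)^{2t}.
\]
The same argument gives $\EE_U\langle u_{r+1},h\rangle^{2t}\le\sqrt6\,\|h\|_2^{2t}\{2t/(em)\}^t$. Splitting each linear form in $z_{r+1}$ at the level $L$ shows that $\|h\|_2\le L^2\mu_0+Ln^{-8}$. By Markov's inequality and \eqref{sq.exp}, for large $n$ and with probability at least $1-5e^{-2t}$,
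\[
|\mu-\mu_0-\ell|\le n^{-6}+\tfrac18\sqrt{\mu_0/N},\qquad|\ell|\le\mu_0/4+n^{-7}.
\]

If $\mu_0\le1/N$, the error of the surrogate is at most $1/N$. Otherwise the error is at most $\frac16\sqrt{\mu_0/N}\le\mu_0/6$, and $|\ell|\le\mu_0/3$. Then $\mu_0/2\le\mu\le3/4$, so $\mu(1-\mu)\ge\mu_0/8$. The surrogate is admissible in both cases.

Let the adversary return the surrogate when it is admissible and $\mu$ otherwise. By a union bound over the queries, with probability at least $1-5e^{-t}$ only surrogates are returned. On that event the outputs coincide with functions of $u_{\le R}$, which are independent of $\cS_>$. The bound \eqref{guess} applies to them, and the proof ends as that of Theorem~\ref{thm:lower}. \qed

\end{document}
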